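# The Query Complexity of Active Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active inverse reinforcement learning, an agent that knows the dynamics of its environment learns a task by asking an expert which action to take in states of its own choosing. We determine, up to logarithmic factors, how many such questions are needed. For rewards with a fixed number $d$ of unknown linear parameters, effective horizon $H$ and accuracy $\varepsilon$, the minimax number of queries is

$$\widetilde\Theta\Big(H^{\frac{d}{d+2}}\;\varepsilon^{-\frac{d-1}{d+1}}\Big).$$

The upper bound holds in every finite Markov decision process and does not depend on the number of states or actions. It needs no neighborliness or coherence condition, and it allows several optimal actions per state and noisy answers. The lower bound holds for deterministic stopping problems with a noiseless expert. In particular, a single unknown parameter can require order $H^{1/3}$ queries at constant accuracy, so binary search is impossible in general. We also obtain the rate for policies that must be good from every initial state, and the trade-off between action feedback and reward feedback.

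## 1 Introduction

*Learning from demonstration* lets a user specify a task by showing how it is done. In *inverse reinforcement learning* (IRL), the learner explains the demonstrated actions by a reward function and then plans with that reward (Ng and Russell, 2000). Since the user's time is scarce, *active* IRL lets the learner choose the states at which an action is requested (Lopes et al., 2009).

The hope behind this approach is that a reward with few parameters can be located by a kind of binary search. Melo and Lopes (2013) made this precise by treating IRL as multi-class classification and extending the generalized binary search of Nowak (2011). For $n$ candidate rewards, their bound is of order $\log n/(1-c^*)$, where $c^*$ is a coherence parameter, provided a 1-neighborly condition holds. They point out that the condition can fail, and that $c^*$ can equal $1$ when several actions are optimal. They also note that their analysis uses nothing specific to IRL.

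This leaves open the question that motivates the approach: *how many action queries does IRL need, if all we know is that the labels are optimal actions for a low-dimensional reward?*

We answer this question. The Bellman equation by itself forces informative states to exist, although it does not force balanced splits. The resulting complexity is sublinear in both $H$ and $1/\varepsilon$, but it is not logarithmic.

| Unknown parameters | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Queries, up to logarithms | $H^{1/3}$ | $H^{1/2}\varepsilon^{-1/3}$ | $H^{3/5}\varepsilon^{-1/2}$ |

The rest of this section reviews earlier work and lists our contributions. Section 2 fixes the model. Section 3 gives the algorithm, the main results and their extensions. Section 4 describes the domain behind the lower bound, and Section 5 concludes. Proofs are in the appendix.

### 1.1 Related Work

Query rules for active IRL have been based on uncertainty (Lopes et al., 2009; Melo and Lopes, 2013), myopic gain (Cohn et al., 2011) and risk (Brown et al., 2018). The guarantees of Metelli et al. (2021) and Lindner et al. (2022), which also cover unknown dynamics, grow with the number of states. Bajgar et al. (2025) analyze Bayesian active IRL with a Boltzmann expert. A key step of theirs finds a state at which a bad policy errs with posterior probability of order $1/|\mathcal X|$, where $\mathcal X$ is the state space. For linear rewards, our Theorem 1 replaces $|\mathcal X|$ by a sharp quantity that does not depend on the state space.

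In imitation learning with a finite policy class $\Pi$ and a deterministic expert, behavior cloning uses about $\log|\Pi|/\varepsilon$ trajectories (Foster et al., 2024). State-wise interactive annotation uses about $H\log|\Pi|/\varepsilon$ labels when mistakes may be unrecoverable (Li and Zhang, 2025). Both amount to order $H/\varepsilon$ labeled states, and neither needs known dynamics. We show how far both exponents fall when the dynamics are known and the reward is linear.

Logarithmic query counts are possible if the learner may alter the task or the environment (Amin et al., 2017); see Villin et al. (2026) for recent work on choosing the dynamics. Here the environment is fixed. Tests that certify a given policy were studied by Brown et al. (2021), for a tester who holds the true reward. Our tests must work against all candidate rewards at once.

We use several ideas from elsewhere. Small caps as an obstacle to active learning of halfspaces are due to Dasgupta (2004); see Bressan et al. (2022) for the exponent $(d-1)/2$ under a margin. Turning short certificates into a query algorithm follows Hegedűs (1995). The weight-doubling rule for several correct answers is that of Joshi et al. (2025). Our pairing of a quadratic energy with the Cauchy–Schwarz inequality is modeled on the maximum overhang bound of Paterson et al. (2009), and on its extension to controlled diffusion in $\mathbb Z^d$ by Florescu et al. (2017), where the exponent $d+2$ also appears. In our problem no lattice is given. The main technical step constructs a substitute for an arbitrary distribution of rewards.

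### 1.2 Contributions

- A *splitting theorem*: in every MDP, a policy that is bad for a set of rewards can be exposed at a single state for a definite fraction of them.
- An *algorithm and a matching lower bound*, which give the minimax query complexity for every fixed $d$, up to logarithmic factors. To our knowledge, neither bound was known for any $d$.
- A guarantee for the *greedy rule* of Melo and Lopes without neighborliness or coherence, and a tight *trade-off between action and reward queries*.

## 2 Background and Notation

Norms are Euclidean. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences.

### 2.1 Markov Decision Processes

We consider an MDP with finite state space $\mathcal X$, finite action space $\mathcal A$, transition probabilities $\mathsf P$, initial distribution $\nu$ and discount $\gamma\in[1/2,1)$. The effective horizon is $H=1/(1-\gamma)$. Rewards have the form

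$$r_\theta(x,a)=r_0(x,a)+\langle\theta,\phi(x,a)\rangle,\qquad \theta\in\mathbb R^d,\quad\|\phi(x,a)\|\le1,$$

where $r_0$ is arbitrary. Values are normalized:

$$V^\pi_\theta(x)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr_\theta(X_t,A_t)\,\Big|\,X_0=x\Big].$$

We write $V^*_\theta$ for the optimal value and set

$$Q^*_\theta(x,a)=(1-\gamma)r_\theta(x,a)+\gamma\sum_y\mathsf P(y\mid x,a)V^*_\theta(y).$$

The *gap* of an action and the *regret* of a policy from $x$ are

$$\Delta_\theta(x,a)=V_\theta^*(x)-Q^*_\theta(x,a),\qquad u^\pi_x(\theta)=V^*_\theta(x)-V^\pi_\theta(x).$$

Each $V^\pi_\theta(x)$ is affine and 1-Lipschitz in $\theta$. Hence gaps and regrets are non-negative and 2-Lipschitz, and $u^\pi_x$ is convex on $\mathbb R^d$.

### 2.2 Active Inverse Reinforcement Learning

The learner knows everything except the target parameter $\theta^*\in\mathcal R=[-1,1]^d$. An *action query* names a state $x$, and the expert returns an action $a$ with $\Delta_{\theta^*}(x,a)=0$. Ties may be broken adversarially. Noisy answers are treated in Section 3.3.

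We consider two losses, each with an associated rate:

$$
\begin{aligned}
L_{\rm av}(\pi,\theta)&=\sum_x\nu(x)u^\pi_x(\theta), & N_{\rm av}(\varepsilon)&=H^{\frac d{d+2}}\varepsilon^{-\frac{d-1}{d+1}},\\
L_{\max}(\pi,\theta)&=\max_xu^\pi_x(\theta), & N_{\max}(\varepsilon)&=H^{\frac d{d+2}}\varepsilon^{-\frac{d-1}{2}}.
\end{aligned}
$$

Statements about $(L,N)$ apply to either pair, and always $0<\varepsilon\le1$.

The *query complexity* $n^*(d,H,\varepsilon)$ is the least number of queries with which some learner, for every such MDP, target and expert, returns a policy of loss at most $\varepsilon$ with probability at least $2/3$.

## 3 Optimal Active Learning for Inverse Reinforcement Learning

### 3.1 Preliminaries

Fix a deterministic policy $\pi$ and an accuracy $\varepsilon$. The *error set* of a state $x$ is

$$E_x=\{\theta:\Delta_\theta(x,\pi(x))>\tau\},\qquad\tau=\frac{\varepsilon}{4H}.$$

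**Definition 1 (Test number).** For a finite set $S\subset\mathcal R$, let $\kappa(S)$ be the least number such that

$$\mu(S)\le\kappa(S)\max_{x}\mu(E_x)$$

for every non-negative measure $\mu$ on $S$.

Clearly $\kappa(S\cup S')\le\kappa(S)+\kappa(S')$. By the minimax theorem, for non-empty $S$ there is a distribution $\lambda$ on states with

$$\lambda\{x:\theta\in E_x\}\ge1/\kappa(S)\qquad\text{for all }\theta\in S.\tag{1}$$

So about $\kappa(S)$ states drawn from $\lambda$ reveal an error of $\pi$, whichever element of $S$ is the target.

### 3.2 Active IRL using Short Tests

The following result takes the place of the neighborliness and coherence conditions.

**Theorem 1 (Splitting).** *In every MDP, for every deterministic policy $\pi$ and every finite set $S\subset\{\theta\in\mathcal R:L(\pi,\theta)\ge\varepsilon\}$,*

$$\kappa(S)\le\bar N(\varepsilon):=\begin{cases}C\,N(\varepsilon)&\text{if }d\ge2,\\ C\,N(\varepsilon)\log^3(2/\varepsilon)&\text{if }d=1.\end{cases}$$

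*Proof.* See Appendices A.1–A.3.

The idea is as follows. Regret accumulates over about $H$ steps, and after every step it is a convex function of $\theta$. If all states are uninformative, each step raises this function only on a small set of rewards. On a grid of side $n$, convexity suggests that an isolated point can typically rise by only about $n^{-2}$. Raising all $n^d$ points by a constant should then take $n^{d+2}$ steps, which gives the exponent $d/(d+2)$. The proof establishes this for arbitrary measures and stochastic transitions.

Algorithm 1 repeatedly tests the plurality policy. Given $\varepsilon$ and $\delta\in(0,1)$, let $\varepsilon'=\varepsilon/(d+2)$ and $\tau'=\varepsilon'/(4H)$. Let $\mathcal G\subset\mathcal R$ be a $\tau'/2$-net with $\log|\mathcal G|=O(d\log(dH/\varepsilon))$, and put

$$\mathcal A_\theta(x)=\{a:\Delta_\theta(x,a)\le\tau'\},\qquad J=2\bar N(\varepsilon')\ln\frac{|\mathcal G|}\delta,\qquad T=\lfloor(d+2)J\rfloor+1.$$

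**Algorithm 1.** Give every $\theta\in\mathcal G$ weight 1. For $t=1,\dots,T$:

1. For each $x$, let $\pi_t(x)$ be an action $a$ that maximizes the weight of $\{\theta:a\in\mathcal A_\theta(x)\}$.
2. Let $B_t=\{\theta\in\mathcal G:L(\pi_t,\theta)\ge\varepsilon'\}$.
3. Find a distribution $\lambda_t$ on states that maximizes $\min_{\theta\in B_t}\lambda_t\{x:\pi_t(x)\notin\mathcal A_\theta(x)\}$. If $B_t$ is empty, take any distribution.
4. Query $x_t\sim\lambda_t$ and receive $a_t$.
5. Set the weight of $\theta$ to zero if $a_t\notin\mathcal A_\theta(x_t)$. Otherwise, double it if $\pi_t(x_t)\notin\mathcal A_\theta(x_t)$.

Let $W$ be the set of $\theta\in\mathcal G$ that belong to at most $J$ of the sets $B_t$. Return the centroid $\hat\theta$ of the convex hull of $W$, or any parameter if $W$ is empty.

Step 3 is a linear program. For fixed $d$, the running time is polynomial in the size of the MDP, $H$, $1/\varepsilon$ and $\log(1/\delta)$.

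**Theorem 2 (Upper bound).** *Algorithm 1 makes at most $C\bar N(\varepsilon)\log\frac{H}{\varepsilon\delta}$ queries. With probability at least $1-\delta$, every optimal policy $\hat\pi$ for $r_{\hat\theta}$ satisfies $L(\hat\pi,\theta^*)\le\varepsilon$.*

*Proof.* See Appendix A.4.

The algorithm thus returns a reward in the given class. The next result shows that a learner cannot do substantially better, even if it may return an arbitrary randomized policy.

**Theorem 3 (Lower bound).** *For every $d\ge1$ there is $\varepsilon_d>0$ with the following property. For all $H\ge2$ and $\varepsilon\le\varepsilon_d$, there are a deterministic two-action MDP and a finite set of parameters, each with a unique optimal action in every state, such that any learner that attains loss at most $\varepsilon$ with probability at least $1/2$ on a uniformly random one of them needs $cN(\varepsilon)$ queries. In this MDP, $\|(r_0,\phi)(x,a)\|\le1$ for all $x,a$.*

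*Proof.* See Section 4 and Appendix A.5.

**Corollary 1 (Query complexity of active IRL).** *For $d\ge2$, $H\ge2$ and $\varepsilon\le\varepsilon_d$,*

$$c\,N(\varepsilon)\le n^*(d,H,\varepsilon)\le C\,N(\varepsilon)\log(H/\varepsilon).$$

*For $d=1$, the same holds with a further factor $\log^3(2/\varepsilon)$ on the right.*

### 3.3 Discussion and Extensions

The statements in this section are proved in Appendix A.6.

**The Greedy Rule:** Version 2 of the algorithm of Melo and Lopes queries the state whose most likely action has the least posterior probability. Theorem 1 applies directly to this rule.

**Corollary 2.** *Let $\theta^*$ be drawn from a finitely supported prior $p_0$ on $\mathcal R$, with unique optimal actions and a noiseless expert. After at most $\delta^{-1}\bar N(\varepsilon)\ln(1/p_0(\theta^*))$ greedy queries, the plurality policy has loss below $\varepsilon$ with posterior probability at least $1-\delta$.*

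For constant $\delta$, the greedy rule is therefore worst-case optimal up to logarithmic factors.

**Noisy Experts:** Suppose that answers at $x$ are drawn independently from a fixed distribution, in which some optimal action is more likely than every suboptimal action by at least a known $\beta>0$. This covers the perturbed greedy policies of Melo and Lopes, with any number of optimal actions.

**Corollary 3.** *Under this noise, Theorem 2 holds with probability $1-2\delta$ if each query is repeated $O(\beta^{-2}\log(2T/\delta))$ times and the most frequent answer is used.*

**Homogeneous Rewards:** The feature model of Abbeel and Ng (2004) has no known part $r_0$. One parameter is then lost to scaling.

**Corollary 4.** *For rewards $\langle w,\phi\rangle$ with $w\in[-1,1]^k$ and $k\ge2$, Corollary 1 holds with $d=k-1$.*

**Integrating Reward Feedback:** Melo and Lopes also propose combining action and reward information. Let a *reward query* at $(x,a)$ return $r_{\theta^*}(x,a)$ plus independent standard Gaussian noise.

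**Corollary 5.** *With a budget of $R$ reward queries, where $1\le R\le c/\varepsilon^2$, the minimax number of action queries is $\widetilde\Theta\big(N(\varepsilon\sqrt R)\big)$. If $R\ge C/\varepsilon^2$, no action queries are needed.*

Reward feedback thus leaves the factor $H^{d/(d+2)}$ intact until it can nearly replace the demonstrations altogether. Still, for $d\ge2$, fixed $H$ and the loss $L_{\rm av}$, the best mixture uses $\widetilde\Theta(\varepsilon^{-2(d-1)/(3d+1)})$ queries in total. This is polynomially fewer than either kind of feedback needs alone.

**Dependence on the Dimension:** The constants above may grow quickly with $d$. They become polynomial at the price of a slightly worse exponent of $\varepsilon$.

**Corollary 6.** *For $L_{\rm av}$, Theorem 1 also holds with $\bar N(\varepsilon)=C_0\sqrt d\,(H/\varepsilon)^{d/(d+2)}$, where $C_0$ is an absolute constant.*

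## 4 A Hard Domain

The domain of Theorem 3 is a collection of stopping problems. The agent sees a sequence of offers and may accept one. The offers are arranged so that each is accepted by at most one candidate expert.

**Candidates.** Let $n$ be the largest multiple of 4 with $9n^{d+2}\le H$, or $n=4$ if there is no positive such multiple. Let $m\ge1$ be an integer, chosen later. For $i\in\{0,\dots,m-1\}^{d-1}$, define the block

$$Z_i=(3i,1)+\{1/n,2/n,\dots,1\}^d,$$

and let $Z$ be the union of the blocks. Write $z=(y,s)$ with $y\in\mathbb R^{d-1}$ and $s\in(1,2]$. For $d=1$ there is one block and no $y$. Candidate $z$ has parameter

$$\theta_z=\Big(\frac y{3m},\ \frac{s-\|y\|^2}{9dm^2}\Big)\in\mathcal R.$$

**Offers.** For $p=(y_p,s_p)\in Z$ and $j=0,\dots,8n^2$, offer $(j,p)$ is worth

$$G_{j,p}(z)=s^2-(s-s_p)^2-2s_p\|y-y_p\|^2-\frac{2j+1}{4n^2}\tag{2}$$

to candidate $z$. Expanding gives

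$$G_{j,p}(z)=2s_p(s-\|y\|^2)+4s_p\langle y_p,y\rangle-2s_p\|y_p\|^2-s_p^2-\frac{2j+1}{4n^2}.$$

This is an affine function of $\theta_z$, with coefficients bounded by $Cm^2$.

**Dynamics.** There is one chain of states for each block, and $\nu$ is uniform on the first states of the chains. Chain $i$ presents all offers $(j,p)$ with $p\in Z_i$, in order of increasing $j$. Rewards along a chain are zero.

The action *continue* moves to the next offer, and after the last offer to an absorbing state with reward zero. At position $t=0,1,\dots$, the action *stop* moves to an absorbing state with reward $\sigma\gamma^{-t-1}G_{j,p}$. Seen from the start of the chain, accepting this offer therefore has value $\sigma G_{j,p}$.

A chain has at most $9n^{d+2}\le CH$ offers, so $\gamma^{-t-1}\le C$. We can thus take $\sigma=c/m^2$ so that all coefficient vectors $(r_0,\phi)$ have norm at most $1/2$. To remove ties in the absorbing states, *stop* pays $1/2$ less than *continue* there.

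Appendix A.5 shows that in each state at most one candidate stops, and that each candidate stops somewhere. Consequently this domain *is* 1-neighborly in the sense of Melo and Lopes, and it has unique optimal actions. Its coherence parameter is $c^*=1-2/|Z|$. So even with a single reward parameter, the factor $1/(1-c^*)$ in their bound can be linear in the number of candidates, and no algorithm avoids this cost.

## 5 Discussion

Action queries in a known MDP have a complexity governed by the dimension of the reward, the horizon and the accuracy. For every fixed dimension, they give a polynomial saving over the $H/\varepsilon$ labels of generic imitation methods. An exponential saving requires assumptions beyond linearity of the reward. As $d$ grows, both exponents for $L_{\rm av}$ tend to one, so the worst-case saving is largest for tasks with few unknown parameters.

Our bounds leave a logarithmic gap, and they do not determine the best dependence of the constants on $d$. They also concern single-state queries. The complexity of queries answered by whole trajectories, or by comparisons between mistakes, is a natural next question.

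## Appendix A: Proofs

### A.1 An Energy Bound

Fix $\pi$ and $\varepsilon$ as in Theorem 1. Let $P$ be the transition matrix of $\pi$, and write $u_x=u_x^\pi$ and $b_x(\theta)=\Delta_\theta(x,\pi(x))$. The Bellman equations give, on all of $\mathbb R^d$,

$$u_x=b_x+\gamma\sum_yP(x,y)u_y,\qquad b_x\ge0.\tag{3}$$

For a distribution $\nu'$ on states, its *occupancy* is $\rho=\sum_{t\ge0}\gamma^t\nu'P^t$. It has total mass $H$ and satisfies $\rho=\nu'+\gamma\rho P$. By (3),

$$F:=\sum_x\nu'(x)u_x=\sum_x\rho(x)b_x.\tag{4}$$

For a finite set $S\subset\mathbb R^d$ and $\alpha>0$, let $\mathrm{pk}(S,\alpha)$ be the largest size of a subset of $S$ whose points can be assigned vectors $v_p$, with $\|v_p\|\le1$, such that

$$\langle v_p-v_q,\,p-q\rangle\ge\alpha\qquad\text{for all }p\ne q.\tag{5}$$

A *network* on $S$ is a family of symmetric weights $w(p,q)\ge0$. Its *drift* and *energy* are

$$D(p)=\sum_qw(p,q)(q-p),\qquad\mathcal E(f,g)=\frac12\sum_{p,q}w(p,q)\big(f(p)-f(q)\big)\big(g(p)-g(q)\big).$$

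We write $\mathcal E(f)=\mathcal E(f,f)$. The next lemma builds a network of small drift in which functions with small support have large energy.

**Lemma 1.** *Let $\mu$ be a probability measure on $S$, and let $m=4\,\mathrm{pk}(S,\alpha)$. There are a network with $\sum_p\|D(p)\|\le\alpha$ and a measure $0\le\omega\le\mu$ with $\omega(S)\ge1/4$ such that*

$$\mathcal E(f)\ge\sum_p\omega(p)f(p)^2\qquad\text{whenever }\mu\{f\ne0\}\le\frac1{12m}.$$

*Proof.* First fix $\theta_1,\dots,\theta_m\in S$, with repetitions allowed. For symmetric weights $w_{ij}\ge0$, $i\ne j$, put $w_i=\sum_{j\ne i}w_{ij}$ and $D_i=\sum_{j\ne i}w_{ij}(\theta_j-\theta_i)$. Consider

$$\Phi(w)=\sum_i\min(1,w_i)-\frac1\alpha\sum_i\|D_i\|.$$

This is the minimum, over $s_i\in[0,1]$ and $\|v_i\|\le1$, of

$$\sum_i(1-s_i)+\sum_{i<j}w_{ij}\Big[s_i+s_j-\frac1\alpha\langle v_i-v_j,\theta_i-\theta_j\rangle\Big].$$

The expression is affine in $w$ and in $(s,v)$, and $(s,v)$ ranges over a compact convex set. By the minimax theorem, $\sup_w\Phi(w)$ is the minimum of $\sum_i(1-s_i)$ over those $(s,v)$ for which every bracket is non-positive.

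For such $(s,v)$, the indices with $s_i\ge1/2$ give distinct points satisfying (5). There are at most $m/4$ of them, so $\sup\Phi\ge3m/8$. Choose $w$ with $\Phi(w)\ge m/3$, and set $g_i=\min(1,w_i)$. Then

$$\sum_ig_i\ge m/3,\qquad\sum_i\|D_i\|\le\alpha m.$$

Now draw $\theta_1,\dots,\theta_m$ independently from $\mu$, make this choice for each outcome, and define

$$w(p,q)=\frac1m\mathbb E\sum_{i\ne j}w_{ij}\mathbf 1\{\theta_i=p,\theta_j=q\},\qquad\bar g(p)=\frac1m\mathbb E\sum_ig_i\mathbf 1\{\theta_i=p\}.$$

We have $D(p)=\frac1m\mathbb E\sum_iD_i\mathbf 1\{\theta_i=p\}$, which gives the drift bound. Also $\bar g\le\mu$ and $\bar g(S)\ge1/3$. So $\omega=(\bar g-\mu/12)_+$ has mass at least $1/4$.

Finally, let $E=\{f\ne0\}$ satisfy $m\mu(E)\le1/12$. We have

$$\mathcal E(f)=\frac1m\mathbb E\sum_{i<j}w_{ij}\big(f(\theta_i)-f(\theta_j)\big)^2.$$

If $i$ is the only index with $\theta_i\in E$, the inner sum is $w_if(\theta_i)^2\ge g_if(\theta_i)^2$. Hence

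$$\mathcal E(f)\ge\sum_{p\in E}f(p)^2\cdot\frac1m\sum_i\mathbb E\big[g_i\mathbf 1\{\theta_i=p,\ \theta_j\notin E\text{ for all }j\ne i\}\big].$$

The coefficient of $f(p)^2$ is non-negative. By a union bound it is also at least $\bar g(p)-\mu(p)\,m\mu(E)$. It is therefore at least $\omega(p)$. ∎

**Lemma 2.** *Let $\nu'$, $\rho$ and $F$ be as in (4). Suppose that $\ell\le F\le\Lambda$ on $S$, with $\ell\ge\varepsilon/2$. Let $M_x>0$ bound the norms of the subgradients of $u_x$ at the points of $S$, and suppose that $M_x\ge\gamma\sum_yP(x,y)M_y$. Then, for every $\alpha>0$,*

$$\kappa(S)\le\max\Big\{48\,\mathrm{pk}(S,\alpha),\ \frac{128\,\alpha\Lambda}{\ell^2}\sum_x\rho(x)M_x\Big\}.$$

*The subgradients and $\mathrm{pk}$ may be computed in any one system of affine coordinates on $\mathbb R^d$.*

*Proof.* We use only (3) and the convexity of $u_x$, so the choice of coordinates is immaterial. Let $\mu$ be a probability measure on $S$, and let $\eta=\max_x\mu(E_x)$. If $\eta>1/(48\,\mathrm{pk}(S,\alpha))$, there is nothing to prove for this $\mu$. Otherwise take the network and the measure $\omega$ from Lemma 1.

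If $\xi$ is a subgradient of $u_x$ at $p$, then

$$\sum_qw(p,q)\big(u_x(p)-u_x(q)\big)\le-\langle\xi,D(p)\rangle\le M_x\|D(p)\|.$$

Multiplying by $b_x(p)\ge0$ and summing gives $\mathcal E(u_x,b_x)\le M_x\sum_pb_x(p)\|D(p)\|$. Therefore

$$\mathcal E(u_x-b_x)\ge\mathcal E(u_x)+\mathcal E(b_x)-2M_x\sum_pb_x(p)\|D(p)\|.$$

Put $e_x=\mathcal E(u_x)/M_x$. By (3), the triangle inequality for $\sqrt{\mathcal E}$ and Cauchy–Schwarz,

$$\mathcal E(u_x-b_x)\le\Big(\gamma\sum_yP(x,y)\sqrt{M_ye_y}\Big)^2\le M_x\,\gamma(Pe)_x.$$

Together these give

$$\frac{\mathcal E(b_x)}{M_x}\le\gamma(Pe)_x-e_x+2\sum_pb_x(p)\|D(p)\|.$$

Sum against $\rho$. The first two terms on the right contribute $-\sum_x\nu'(x)e_x\le0$. So, by (4),

$$\sum_x\rho(x)\frac{\mathcal E(b_x)}{M_x}\le2\sum_pF(p)\|D(p)\|\le2\Lambda\alpha.\tag{6}$$

Let $f_x=(b_x-\tau)_+$. This function vanishes outside $E_x$, and $\mathcal E(f_x)\le\mathcal E(b_x)$ because truncation does not increase differences. Cauchy–Schwarz and Lemma 1 give

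$$\sum_p\omega(p)f_x(p)\le\sqrt{\eta\,\mathcal E(b_x)}.$$

On $S$ we have $\sum_x\rho(x)f_x\ge F-H\tau\ge\ell/2$. Using $\omega(S)\ge1/4$, Cauchy–Schwarz and (6),

$$\frac\ell8\le\sum_x\rho(x)\sqrt{\eta\,\mathcal E(b_x)}\le\Big(2\eta\Lambda\alpha\sum_x\rho(x)M_x\Big)^{1/2}.$$

This is the required lower bound on $\eta$. ∎

### A.2 Two Geometric Lemmas

Let $K\subset(-2,2)^d$ be open and convex. The *depth* of a point of $K$ is its distance to the boundary of $K$.

**Lemma 3.** *If all points of a finite set $S\subset K$ have depth at most $h$, then*

$$\mathrm{pk}(S,\alpha)\le C\,(1+\alpha^{-1/2})^{d-1}\big(1+\sqrt{h/\alpha}\big).$$

*Proof.* Take a subset satisfying (5). Each of its points is within distance $h$ of a supporting hyperplane of $K$. The outer unit normal of that hyperplane has a coordinate of absolute value at least $1/\sqrt d$. At the cost of a factor $2d$, we may assume that for all the points this is the last coordinate and that it is negative.

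The hyperplanes are then graphs of $\sqrt d$-Lipschitz affine functions on $\mathbb R^{d-1}$, and $K$ lies above them. Let $g$ be the maximum of these functions. Each point has the form $p=(y_p,\,g(y_p)+t_p)$ with $0\le t_p\le\sqrt d\,h$.

Adding the last unit vector to every $v_p$ preserves (5). So we may write $v_p=(\xi_p,\lambda_p)$ with $\|\xi_p\|\le1$ and $\lambda_p\in[0,2]$. Let $s_p$ be a subgradient of $g$ at $y_p$. Since $g$ is convex and $\lambda_p,\lambda_q\ge0$,

$$(\lambda_p-\lambda_q)\big(g(y_p)-g(y_q)\big)\le\langle\lambda_ps_p-\lambda_qs_q,\ y_p-y_q\rangle.$$

With $\zeta_p=\xi_p+\lambda_ps_p$, condition (5) thus implies

$$\langle\zeta_p-\zeta_q,y_p-y_q\rangle+(\lambda_p-\lambda_q)(t_p-t_q)\ge\alpha.$$

Following the change of variables of Minty (1962), set

$$z_p=\big(y_p+\zeta_p,\ t_p/\sqrt h+\lambda_p\sqrt h\big).$$

The inequality $\|a+b\|^2\ge4\langle a,b\rangle$ gives $\|z_p-z_q\|^2\ge4\alpha$. All $z_p$ lie in a box with $d-1$ sides of length $C$ and one side of length $C\sqrt h$. A volume comparison completes the proof. ∎

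Taking $K=(-2,2)^d$ and $h=2$ shows that $\mathrm{pk}(S,\alpha)\le C\alpha^{-d/2}$ for $S\subset[-1,1]^d$ and $\alpha\le1$. With $\alpha=H^{-2/(d+2)}$, Lemma 2 then has the following consequence.

**(★)** *In the setting of Lemma 2, suppose that $S\subset[-1,1]^d$ in the chosen coordinates, that $\Lambda\le C\ell$, and that $\sum_x\rho(x)M_x\le CH\ell$. Then $\kappa(S)\le CH^{d/(d+2)}$.*

The next lemma is a version of known covering bounds by Macbeath regions (see Arya et al., 2017). We derive it from Lemma 3.

**Lemma 4.** *Let $r\in(0,1)$ depend only on $d$, and let $S\subset K$ be a finite set of points of depth at least $h$. There are ellipsoids contained in the closure of $K$ that cover $S$ even after each is shrunk by the factor $r$ about its center. Their number is at most $Ch^{-(d-1)/2}$ if $d\ge2$, and at most $C\log(2+1/h)$ if $d=1$.*

*Proof.* We use the universal barrier (Nesterov and Nemirovskii, 1994, Theorem 2.5.1) and the standard properties of self-concordant barriers (Nesterov, 2004, Theorems 4.1.5, 4.1.7 and 4.2.4). They provide a convex function $B$ on $K$ with positive definite Hessian, and a number $\vartheta\le C$, as follows. Writing $\|z\|_p^2=z^\top\nabla^2B(p)z$, for all $p,q\in K$:

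- the ellipsoid $\{z:\|z-p\|_p<1\}$ is contained in $K$;
- $\langle\nabla B(p)-\nabla B(q),p-q\rangle\ge\|q-p\|_p^2/(1+\|q-p\|_p)$;
- $\langle\nabla B(p),q-p\rangle\le\vartheta$.

Consider the points of $S$ with depth in $[h',2h')$, where $h'\le2$. Repeatedly select an uncovered point $p$ and cover $\{z:\|z-p\|_p\le r\}$. By the third property, $v_p=h'\nabla B(p)/\vartheta$ has norm at most 1. By the second, the selected points satisfy (5) with $\alpha=ch'$. Lemma 3 bounds their number by $C(h')^{-(d-1)/2}$. Now sum over $h'=h,2h,4h,\dots$, up to 2. ∎

### A.3 Proof of Theorem 1

We first treat $d\ge2$.

**Reduction to bounded regrets.** Suppose that $u_{x_0}(\theta_0)\ge8\sqrt d$ for some $x_0$ and some $\theta_0\in\mathcal R$. Put $\ell=u_{x_0}(\theta_0)/2$. Since $u_{x_0}$ varies by at most $4\sqrt d$ on $\mathcal R$, it lies in $[\ell,3\ell]$ there. Applying (★) with $\nu'$ concentrated at $x_0$ and $M_x=2$ gives $\kappa(S)\le CH^{d/(d+2)}$, as required. We may therefore assume that every $u_x$ is at most $8\sqrt d$ on $\mathcal R$.

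**The loss $L_{\max}$.** Let $U=\max_xu_x$. For $\ell=2^i\varepsilon\le8\sqrt d$, with $i\ge0$, put

$$S_i=\{\theta\in S:\ell\le U(\theta)<2\ell\},\qquad K=\{\theta\in(-2,2)^d:U(\theta)<4\ell\}.$$

As $U$ is 2-Lipschitz, the points of $S_i$ have depth at least $\min(1,\ell)\ge c\ell$. Lemma 4 with $r=1/32$ splits $S_i$ into at most $C\ell^{-(d-1)/2}$ pieces.

Fix a non-empty piece, and use coordinates in which its ellipsoid is the unit ball. On this ball $0\le u_x\le4\ell$. So on the ball of radius $1/2$, all subgradients have norm at most $M_x=8\ell$. Choose $x_0$ such that $u_{x_0}\ge\ell$ at some point of the piece. The piece has diameter at most $1/16$, so $\ell/2\le u_{x_0}\le2\ell$ throughout it. By (★), with $\nu'$ concentrated at $x_0$, its test number is at most $CH^{d/(d+2)}$.

Summing over the pieces and over $i$ gives $\kappa(S)\le CN_{\max}(\varepsilon)$.

**The loss $L_{\rm av}$.** Let $\nu_0=\nu$, let $\rho_j$ be the occupancy of $\nu_j$, and let $\nu_{j+1}=\rho_j/H$. Put $F_j=\sum_x\nu_j(x)u_x$.

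For $\theta\in S$ we have $F_0(\theta)\ge\varepsilon$, and all $F_j(\theta)$ are at most $8\sqrt d$. So there is a first $j$ with $F_{j+1}(\theta)\le2F_j(\theta)$, and for this $j$ we have $F_j(\theta)\ge2^j\varepsilon$. We can thus partition $S$ into classes $S_{i,j}$, $0\le j\le i$, such that with $\ell=2^i\varepsilon\le8\sqrt d$,

$$\ell\le F_j<2\ell\quad\text{and}\quad F_{j+1}<4\ell\qquad\text{on }S_{i,j}.$$

Fix a class. Use $\nu'=\nu_j$, and set

$$K=\{\theta\in(-2,2)^d:F_{j+1}(\theta)<4\ell\},\qquad h=\ell^{2/(d+1)}.$$

*Points of depth at most $h$.* Apply Lemma 2 in the original coordinates, with $M_x=2$ and $\alpha=hH^{-2/(d+2)}\le C$. By Lemma 3, the first term of the maximum is at most

$$C\alpha^{-(d-1)/2}H^{1/(d+2)}=CH^{\frac d{d+2}}\ell^{-\frac{d-1}{d+1}}.$$

The second term is at most $C\alpha H/\ell$, which has the same value up to a constant.

*Points of depth greater than $h$.* Lemma 4 with $r=1/(2\sqrt d)$ splits these points into at most $Ch^{-(d-1)/2}=C\ell^{-(d-1)/(d+1)}$ pieces. Fix a piece, and use coordinates in which its ellipsoid is the unit ball. Let $Y$ be the set of the $2d$ signed unit coordinate vectors. The convex hull of $Y$ contains the ball of radius $2r$, so $0\le u_x\le\sum_{z\in Y}u_x(z)$ on that ball. Hence

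$$M_x=\ell+\frac1r\sum_{z\in Y}u_x(z)$$

bounds the subgradients of $u_x$ on the ball of radius $r$. By (3), $M\ge\gamma PM$. Since $Y$ lies in the closure of $K$,

$$\sum_x\rho_j(x)M_x=H\ell+\frac Hr\sum_{z\in Y}F_{j+1}(z)\le CH\ell.$$

By (★), the piece has test number at most $CH^{d/(d+2)}$.

Adding the two cases and summing over the classes,

$$\kappa(S)\le CH^{\frac d{d+2}}\sum_{i\ge0}(i+1)(2^i\varepsilon)^{-\frac{d-1}{d+1}}\le CN_{\rm av}(\varepsilon).$$

**The case $d=1$.** The same arguments give at most $C\log^2(2/\varepsilon)$ classes. Each has at most $C\log(2/\varepsilon)$ pieces, and each piece has test number at most $CH^{1/3}$. ∎

### A.4 Proof of Theorem 2

The query count follows from the definition of $T$. Let $\bar\theta\in\mathcal G$ be within $\tau'/2$ of $\theta^*$. Gaps are 2-Lipschitz, so $a_t\in\mathcal A_{\bar\theta}(x_t)$ in every round, and the weight of $\bar\theta$ is never set to zero.

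In round $t$, the weight added is at most the weight of $\{\theta:\pi_t(x_t)\notin\mathcal A_\theta(x_t)\}$. By the choice of $\pi_t$, this is at most the weight of $\{\theta:a_t\notin\mathcal A_\theta(x_t)\}$, which is removed. So the total weight never exceeds $|\mathcal G|$. If $D_t$ counts the doublings of $\bar\theta$ up to round $t$, then $2^{D_t}\le|\mathcal G|$.

Let $J_t$ count the rounds $s\le t$ with $\bar\theta\in B_s$, and write $\bar N=\bar N(\varepsilon')$. By Theorem 1 and (1), in each such round $\bar\theta$ is doubled with conditional probability at least $1/\bar N$. Hence $2^{-D_t}\exp(J_t/(2\bar N))$ is a supermartingale starting at 1. By Markov's inequality, $J_T\le J$ with probability at least $1-\delta$. Assume this event, so that $\bar\theta\in W$.

The Minkowski–Radon inequality says that if $g$ is the centroid of a compact convex set of dimension at most $d$, and $p$ belongs to the set, then so does $g+(g-p)/d$. Thus $z=\hat\theta+(\hat\theta-\bar\theta)/d$ lies in the convex hull of $W$. By Carathéodory's theorem, $z$ is a convex combination of at most $d+1$ points of $W$.

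Since $T>(d+2)J$, some $B_t$ contains neither $\bar\theta$ nor any of these points. By convexity of the loss, both $L(\pi_t,\bar\theta)$ and $L(\pi_t,z)$ are below $\varepsilon'$.

For a state $x$, let $A(\theta)=V_\theta^{\hat\pi}(x)-V_\theta^{\pi_t}(x)$. This function is affine, with $A(\hat\theta)\ge0$ and $A(z)\le u^{\pi_t}_x(z)$. Since $\hat\theta=(\bar\theta+dz)/(d+1)$, it follows that $A(\bar\theta)\ge-d\,u_x^{\pi_t}(z)$. Therefore

$$u_x^{\hat\pi}(\bar\theta)\le u_x^{\pi_t}(\bar\theta)+d\,u_x^{\pi_t}(z).$$

For either loss, this gives $L(\hat\pi,\theta^*)\le(d+1)\varepsilon'+\tau'\le\varepsilon$. ∎

### A.5 Proof of Theorem 3

We use the domain of Section 4.

**At most one candidate stops in each state.** Consider offer $(j,p)$ in chain $i$, and a candidate $z$.

- If $z\notin Z_i$, then $\|y-y_{p'}\|\ge2$ for every $p'\in Z_i$. By (2), all offers in the chain are negative for $z$, so $z$ continues.
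- If $j=8n^2$, the offer is negative for every candidate.
- If $z\in Z_i$, $z\ne p$ and $j<8n^2$, then
$$G_{j,p}(z)\le s^2-\frac1{n^2}-\frac{2j+1}{4n^2}<s^2-\frac{2j+3}{4n^2}=G_{j+1,z}(z).$$
A strictly better offer is still to come, so $z$ continues.
- If $z=p$, the offer is strictly better than all later offers. Its value is non-zero because $n^2s^2$ is an integer. So $z$ stops exactly when this value is positive, as it is for $j=0$.

Optimal actions are therefore unique, and only candidate $p$ can answer *stop*.

**No policy is good for many candidates.** For $z\in Z_i$, the best offer in chain $i$ is $(0,z)$, which is worth at least $3/4$. In units of $\sigma$, accepting $(j,p)$ loses at least $\|z-p\|^2$, and accepting nothing loses at least $3/4$.

Let $x_i$ be the first state of chain $i$. For any policy $\pi$, possibly randomized or history-dependent, and any $z,z'\in Z_i$, averaging over the outcome gives

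$$u^\pi_{x_i}(\theta_z)+u^\pi_{x_i}(\theta_{z'})\ge\sigma\min\big\{\tfrac12\|z-z'\|^2,\ \tfrac32\big\}.$$

If both regrets are at most $\sigma/100$, then $\|z-z'\|\le1/5$. The candidates of $Z_i$ with regret at most $\sigma/100$ from $x_i$ thus use at most $n/4$ values of $s$. They form at most a quarter of the block.

For $z\in Z_i$ we have $L_{\max}\ge u^\pi_{x_i}$ and $L_{\rm av}\ge m^{-(d-1)}u^\pi_{x_i}$. Recall that $\sigma=c/m^2$. Choose $m$ as the largest integer such that

$$\varepsilon\le\frac\sigma{100}\quad\text{for }L_{\max},\qquad\qquad\varepsilon\le\frac{\sigma}{100\,m^{d-1}}\quad\text{for }L_{\rm av}.$$

For small enough $\varepsilon_d$, such an $m\ge1$ exists. It is of order $\varepsilon^{-1/2}$ and $\varepsilon^{-1/(d+1)}$, respectively. In both cases $|Z|=m^{d-1}n^d\ge cN(\varepsilon)$, and each policy has loss at most $\varepsilon$ for at most $|Z|/4$ candidates.

**Counting queries.** Fix the random seed of a learner that makes at most $q$ queries, and run it with every answer equal to *continue*. At most $q$ candidates would have given a different answer during this run. All the others receive the same output policy. The success probability on a uniform candidate is therefore at most $q/|Z|+1/4$. Averaging over the seed, success probability $1/2$ requires $q\ge|Z|/4$. ∎

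### A.6 Proofs of Corollaries 2–6

**Corollary 2.** Suppose that the plurality policy has loss at least $\varepsilon$ with posterior probability above $\delta$. By Theorem 1, in some state its action is suboptimal with probability at least $\delta/\bar N(\varepsilon)$. At the greedy state, every possible answer then eliminates at least this fraction of the posterior. The surviving prior mass never falls below $p_0(\theta^*)$, which bounds the number of such rounds. ∎

**Corollary 3.** Order the actions arbitrarily. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of $k$ answers is uniformly within $\beta/5$ of the true one, except with probability $2e^{-2k\beta^2/25}$. On that event, each frequency is within $2\beta/5$ of its probability, so the most frequent answer is optimal. Take a union bound over the $T$ rounds. ∎

**Corollary 4.** The case $w^*=0$ is trivial. Otherwise, scaling $w^*$ up preserves the optimal actions and can only increase the loss, so assume $\|w^*\|_\infty=1$. Each of the $2k$ facets of the cube is a reward class as in Section 2, with $d=k-1$. By subadditivity, Theorem 1 holds on their union with the bound $2k\bar N$.

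Run Algorithm 1 on a net of this union, using this bound in $J$ and using $k$ in place of $d$ in $\varepsilon'$ and $T$. Appendix A.4 then applies in $\mathbb R^k$. For the lower bound, treat $r_0$ in Theorem 3 as an extra feature of weight 1. ∎

**Corollary 5.** For the upper bound, we may assume $R\ge d$, since otherwise the reward queries can be ignored. Among the features, choose a basis $\phi_1,\dots,\phi_{d'}$ of their span with maximal volume. By Cramer's rule, $\phi(x,a)=\sum_i\chi_i(x,a)\phi_i$ with all $|\chi_i|\le1$.

Query each of the corresponding state-action pairs $\lfloor R/d\rfloor$ times. With probability $5/6$, this estimates every $\langle\theta^*,\phi_i\rangle$ to within $\zeta=C/\sqrt R$. Then

$$\frac{r_{\theta^*}}{\zeta\sqrt d}=r_0'+\Big\langle\theta',\frac{\chi}{\sqrt d}\Big\rangle$$

for a known $r_0'$ and some $\theta'\in\mathcal R$, padding with zeros if $d'<d$. Apply Theorem 2 with accuracy $\varepsilon/(\zeta\sqrt d)$ and $\delta=1/6$. If this accuracy is at least $2\sqrt d$, an optimal policy for $r_0'$ already suffices.

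For the lower bound, let $\zeta=1/(3\sqrt{(d+1)R})$. Take the domain of Theorem 3 for accuracy $\varepsilon/\zeta\le\varepsilon_d$, and multiply $r_0$ and all candidates by $\zeta$. All rewards now have absolute value at most $\zeta\sqrt{d+1}$.

For each candidate, replace the answers to reward queries by pure noise. The Kullback–Leibler divergence between the two transcript laws is at most $R\zeta^2(d+1)/2=1/18$. By Pinsker's inequality, the success probability changes by at most $1/6$. We obtain a learner that uses no reward queries and succeeds with probability at least $1/2$. By Theorem 3, it needs $cN(\varepsilon/\zeta)$ action queries. ∎

**Corollary 6.** All constants in this proof are absolute. If points of $\mathcal R$ satisfy (5), then the points $d^{-1/4}p+d^{1/4}v_p$ are $2\sqrt\alpha$-separated in a ball of radius $2d^{1/4}$. Hence

$$\mathrm{pk}(S,\alpha)\le\max\{1,(16\sqrt d/\alpha)^{d/2}\}.$$

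The function $L_{\rm av}(\pi,\cdot)$ varies by at most $4\sqrt d$ on $\mathcal R$. So $S$ splits into $O(\log(2d/\varepsilon))$ classes on which $\ell\le L_{\rm av}<2\ell$, with $\ell=2^i\varepsilon$. On each class, apply Lemma 2 with $\nu'=\nu$, $M_x=2$ and $\alpha=16\sqrt d\,(H/\ell)^{-2/(d+2)}$. The test number of the class is $O\big(1+\sqrt d\,(H/\ell)^{d/(d+2)}\big)$. Summing over the classes gives the claim. ∎

## References

- P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.
- K. Amin, N. Jiang and S. Singh. Repeated inverse reinforcement learning. *NeurIPS*, 2017.
- S. Arya, G. da Fonseca and D. Mount. On the combinatorial complexity of approximating polytopes. *Discrete & Computational Geometry*, 2017.
- O. Bajgar, D. Gould, J. Liu, A. Abate, K. Gatsis and M. Osborne. PAC apprenticeship learning with Bayesian active inverse reinforcement learning. arXiv:2508.03693, 2025.
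- M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice and M. Thiessen. Active learning of classifiers with label and seed queries. *NeurIPS*, 2022.
- D. Brown, Y. Cui and S. Niekum. Risk-aware active inverse reinforcement learning. *CoRL*, 2018.
- D. Brown, J. Schneider, A. Dragan and S. Niekum. Value alignment verification. *ICML*, 2021.
- R. Cohn, E. Durfee and S. Singh. Comparing action-query strategies in semi-autonomous agents. *AAAI*, 2011.
- S. Dasgupta. Analysis of a greedy active learning strategy. *NeurIPS*, 2004.
- L. Florescu, Y. Peres and M. Rácz. Optimal control for diffusions on graphs. arXiv:1703.09892, 2017.
- D. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
- T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
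- Y. Li and C. Zhang. Interactive and hybrid imitation learning: Provably beating behavior cloning. *NeurIPS*, 2025.
- D. Lindner, A. Krause and G. Ramponi. Active exploration for inverse reinforcement learning. *NeurIPS*, 2022.
- M. Lopes, F. Melo and L. Montesano. Active learning for reward estimation in inverse reinforcement learning. *ECML PKDD*, 2009.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- F. Melo and M. Lopes. Multi-class generalized binary search for active inverse reinforcement learning. arXiv:1301.5488, 2013.
- A. Metelli, G. Ramponi, A. Concetti and M. Restelli. Provably efficient learning of transferable rewards. *ICML*, 2021.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
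- A. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- R. Nowak. The geometry of generalized binary search. *IEEE Transactions on Information Theory*, 2011.
- M. Paterson, Y. Peres, M. Thorup, P. Winkler and U. Zwick. Maximum overhang. *American Mathematical Monthly*, 2009.
- V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour and G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
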